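# Stacking Arbitrary Learners without a Hold-Out Set, Given Noisy Labels and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking chooses weights by cross-validation and applies them to base models refitted on the whole sample. Existing guarantees for this last step need parametric or stability assumptions on the base learners. We show that label noise and a small unlabeled sample can replace all such assumptions. Suppose that the conditional odds of a positive label have bounded mean, that the positive rate is bounded away from zero, and that the learners can be rerun. Using $O(\sqrt n)$ unlabeled points, our method estimates the test AUC of every linear stack of $M=o(\sqrt n)$ arbitrary models, each trained on all $n$ labels. It also selects asymptotically optimal weights. The guarantee concerns the realized models and does not depend on the dimension. For stacks with a bounded number of nonzero weights, the method works when $\log M=o(\sqrt n)$, and we prove that no procedure can relax this condition. Without label noise, or without unlabeled data, optimal weights cannot in general be chosen even for two models.

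## 1 Introduction

The area under the ROC curve (AUC) measures how well a score separates positive from negative outcomes. A common way to improve it is stacking. One trains several base learners on subsamples, chooses weights from their out-of-fold predictions, and then retrains every learner on the full sample.

The models that are deployed in this way have never been validated. The ELAM paper (Anonymous), which is our starting point, sets out to prove that such a stack is AUC-optimal without restricting the base models. Its theorem nevertheless uses nine assumptions. They include parametric convergence of every base model, fixed parameter dimensions, and $M=o(n^{1/3})$ models. Growing dimensions are left as an open problem.

Some restriction on the learners appears unavoidable. A learner may behave differently on $n$ observations than on any subsample, and once it has seen all $n$ labels, none is left to test it on.

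We show that this obstacle disappears when labels are noisy and unlabeled points are available. A learner can notice that observations have been deleted. It cannot notice that $o(\sqrt n)$ observations have been replaced by unlabeled points marked as negative, because label noise already causes larger fluctuations. The replaced observations can then be used for validation.

One such replacement is not enough. It validates a model with nearly the right distribution, but that model may be unrelated to the deployed one. We therefore repeat the replacement a random number of times and learn sequentially along the resulting chain of datasets. The deployed model is then statistically indistinguishable from a typical, validated member of the chain.

We call the method **Pa**dded **V**alidation for **E**nsembles (**PAVE**). Our contributions are as follows.

- Under a finite mean odds condition, we prove a transfer theorem that carries guarantees of sequential learning over to a model fitted on the entire sample (Theorem 1).
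- Under the same condition, we estimate the realized AUC of all stacks of arbitrary learners and obtain an oracle inequality for the refitted stack (Theorem 2). With bounded mean odds and a nonvanishing positive rate, this gives asymptotic optimality for $M=o(\sqrt n)$ in any dimension.
- We give a polynomial-time variant for AUC model selection, and for the pairwise logistic surrogate with weights on a simplex (Theorem 3).
- We prove that $\log M=o(\sqrt n)$ is the exact threshold for stacks of bounded sparsity, and that neither label noise nor unlabeled data can be dispensed with (Theorems 4 and 5).

## 2 Preliminaries

### 2.1 Stacking Framework and AUC Risk

Let $D$ consist of $n$ independent observations from a distribution $P$ on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is an arbitrary measurable space. Write $\eta(x)=\Pr(Y=1\mid X=x)$ and $p=\mathbb E\eta(X)\in(0,1)$. Unlabeled points are independent copies of $X$, independent of $D$. We assume measurability throughout.

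A *library* $\mathcal A$ is any map from datasets of size $n$ to score vectors $\boldsymbol f=(f_1,\dots,f_M):\mathcal X\to\mathbb R^M$. It may be randomized, with a fresh seed at each call, and it may depend on the order of the data. The deployed base models are $\hat{\boldsymbol f}=\mathcal A(D)$.

The AUC risk of a score $f$, which is one minus its AUC, is
$$R(f)=\Pr\{f(X^+)<f(X^-)\}+\tfrac12\Pr\{f(X^+)=f(X^-)\},$$
where $X^+$ and $X^-$ are fresh independent draws from the two classes. We write $R(\boldsymbol w)=R(\boldsymbol w^\top\hat{\boldsymbol f})$. This is a random quantity, namely the risk of the stack that is actually deployed.

The weights range over a nonempty set $\mathcal W\subseteq\mathbb R^M$ of vectors with at most $s$ nonzero entries, where $1\le s\le M$. Put
$$d=s\log(eM/s).$$
The box $[0,C]^M$ used by ELAM has $d=M$. Model selection has $d=\log(eM)$.

Let $(X',Y')$ be an independent copy of $(X,Y)$, and define the centered rank $r_f(x)=\mathbb E\,\mathrm{sgn}(f(x)-f(X'))$. By symmetry, $\mathbb E[YY'\,\mathrm{sgn}(f(X)-f(X'))]=0$. Hence
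$$\mathbb E[\eta(X)r_f(X)]=\mathbb E\big[Y(1-Y')\,\mathrm{sgn}(f(X)-f(X'))\big]=p(1-p)\,(1-2R(f)).\tag{1}$$

### 2.2 Related Works

**Cross-validated ensembles.** Oracle inequalities for arbitrary learners concern models trained on a proper subsample (van der Vaart et al., 2006). Results for the refitted model use structural assumptions, as in model averaging (Hansen, 2007; Zhang & Liu, 2023) and ELAM, or stability (Lecué & Mitchell, 2012; Lei, 2025). Bagging provides stability but changes the learner (Soloff et al., 2023). LeDell et al. (2016) stack by maximizing cross-validated AUC directly.

**Limits of assumption-free evaluation.** Gastpar et al. (2024) rule out uniformly tight generalization bounds in overparameterized problems with noise-free labels. Nachum et al. (2026) prove lower bounds for $K$-fold cross-validation. Luo & Barber (2024) show that the average risk of a black-box algorithm is hard to test, while the risk of a fitted model is easy to assess if a hold-out set exists. We treat the fitted model when no hold-out set exists.

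**Evaluation by refitting and unlabeled data.** Disagreement on unlabeled points gives useful error estimates if the refits agree (Kääriäinen, 2005) or satisfy a calibration property (Jiang et al., 2022). Wild refitting bounds the excess risk of penalized least squares (Wainwright, 2025). The closest method is RATT (Garg et al., 2021), which adds randomly labeled points to the training set. Under conditions on the learner, it gives an upper bound on the error of the model trained on the contaminated data. We know of no earlier two-sided, dimension-free consistency result for the original fit of an arbitrary learner.

**Borrowed ideas.** Hiding a few artificial observations by shuffling is the idea of sample amplification (Axelrod et al., 2020, 2024), and Lemma 1 is a bound of that kind. The sequential pass resembles progressive validation (Blum et al., 1999), and its random length resembles the pinning argument of Montanari (2008). Our two update rules are multiaccuracy boosting (Trevisan et al., 2009; Hébert-Johnson et al., 2018) and fixed-share exponential weights (Herbster & Warmuth, 1998). Theorem 4 uses classical random-coding bounds (see Polyanskiy et al., 2010). The new ingredient is the recursion that lets these tools reach a fit for which no validation label exists.

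## 3 Stacking Method Based on Padded Validation

### 3.1 Padding Scheme

Fix a block size $1\le k\le n$. The operation $\mathrm{Pad}$ chooses $k$ distinct positions of a dataset uniformly at random. It replaces the entry at each chosen position by $(\tilde X,0)$, using a fresh unlabeled point $\tilde X$ each time. It returns the new dataset and the block of removed entries.

Given an integer $T\ge1$, an initial state $v_0$ and an update rule $\mathsf U$, the scheme runs as follows.

- Draw $J$ uniformly from $\{0,\dots,T-1\}$, and put $D^{(0)}=D$.
- For $j=1,\dots,J$, let $(D^{(j)},B^{(j)})=\mathrm{Pad}(D^{(j-1)})$.
- Start from $v=v_0$. For $j=J,\dots,1$, replace $v$ by $\mathsf U(v,\mathcal A(D^{(j)}),B^{(j)})$.
- Return the final state $\hat v$.

The calls to $\mathrm{Pad}$ use independent randomness. A block may therefore contain points inserted earlier, and these are treated like any other entry. This is what makes the scheme exactly recursive.

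### 3.2 Weight Optimization

In PAVE the state is a function $q:\mathcal X\to[0,1]$ that supplies soft labels, starting from $q\equiv1/2$. For a score vector $\boldsymbol f$, let
$$\mathcal H(\boldsymbol f)=\big\{x\mapsto\mathbb I\{\boldsymbol w^\top\boldsymbol f(x)>t\}:\ \boldsymbol w\in\mathbb R^M,\ \|\boldsymbol w\|_0\le s,\ t\in\mathbb R\big\}.$$
Given an accuracy $\varepsilon$ and a block $B$, choose $h^*\in\mathcal H(\boldsymbol f)$ to maximize the absolute value of
$$\hat c(h)=\frac1k\sum_{(x,y)\in B}(y-q(x))h(x).$$
With $\mathrm{clip}$ denoting truncation to $[0,1]$, set
$$\mathsf U(q,\boldsymbol f,B)=\begin{cases}\mathrm{clip}\big(q+\frac\varepsilon2\,\mathrm{sgn}(\hat c(h^*))\,h^*\big)&\text{if }|\hat c(h^*)|>3\varepsilon/4,\\ q&\text{otherwise.}\end{cases}\tag{2}$$
The final state $\hat q$ is evaluated on $k$ fresh pairs of unlabeled points:
$$\hat G(\boldsymbol w)=\frac1k\sum_{l=1}^k\hat q(\tilde X_l)\,\mathrm{sgn}\big(\boldsymbol w^\top\hat{\boldsymbol f}(\tilde X_l)-\boldsymbol w^\top\hat{\boldsymbol f}(\tilde X_l')\big).\tag{3}$$

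**Algorithm 1 PAVE**: Padded Validation for Ensembles

| | |
|---|---|
| **Input** | Dataset $D$; library $\mathcal A$; unlabeled points; $\varepsilon,k,T$ |
| **Train** | Compute $\hat{\boldsymbol f}=\mathcal A(D)$ on the unmodified data |
| **Pad and validate** | Run the scheme of Section 3.1 with Eq. 2 to obtain $\hat q$ |
| **Optimize** | Choose $\hat{\boldsymbol w}\in\arg\max_{\boldsymbol w\in\mathcal W}\hat G(\boldsymbol w)$ |
| **Output** | The score $\hat{\boldsymbol w}^\top\hat{\boldsymbol f}$ |

Both objectives take finitely many values, so their maxima are attained. The algorithm uses at most $T$ calls to the library and $k(T+1)$ unlabeled points. Its maximizations can be expensive when $s$ is large, and Section 4.3 gives a variant that avoids them.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Transfer to the Full-Sample Fit

**Assumption 1.** *The mean odds $\kappa=\mathbb E\big[\eta(X)/(1-\eta(X))\big]$ is finite.*

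**Remark:** This says that a positive outcome is seldom close to certain. For example, $\eta\le0.9$ gives $\kappa\le9$. The function $\eta$ may vanish on part of the space and need not be smooth. Nothing is assumed about $\mathcal A$.

**Theorem 1.** *Let Assumption 1 hold. Let $\Phi(v)\ge0$ and $L(v,\boldsymbol f)$ be bounded functions, possibly depending on $P$, such that for every state $v$ and every possible output $\boldsymbol f$ of the library,*
$$\mathbb E_{B\sim P^k}\,\Phi(\mathsf U(v,\boldsymbol f,B))\le\Phi(v)-L(v,\boldsymbol f)+\beta.\tag{4}$$
*Suppose that $\Phi-L$ takes values in an interval of length $\Gamma$. Then the scheme of Section 3.1 satisfies*
$$\mathbb E\,L(\hat v,\hat{\boldsymbol f})\le\frac{\Phi(v_0)}T+\beta+\Gamma k\sqrt{\frac\kappa n}.$$

**Remark:** Eq. 4 says that if $v$ misjudges $\boldsymbol f$, then fresh labels would reduce the potential $\Phi$. The conclusion bounds the misjudgment of $\hat{\boldsymbol f}$, although no fresh labels are available for it.

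### 4.2 Asymptotic Optimality under AUC Risk

For $\varepsilon,\alpha\in(0,1/2]$, let $c_0$ be the universal constant of Lemma 2 and take
$$T=\Big\lceil\frac4{\alpha\varepsilon^2}\Big\rceil,\qquad k=\Big\lceil\frac{16c_0^2}{\varepsilon^2}\Big(d+\log\frac{16}{\alpha\varepsilon^2}\Big)\Big\rceil.\tag{5}$$

**Theorem 2.** *Let Assumption 1 hold and suppose that $k\le n$. For every library, with probability at least $1-\alpha-4k\varepsilon^{-2}\sqrt{\kappa/n}$, PAVE satisfies*
$$\sup_{h\in\mathcal H(\hat{\boldsymbol f})}\big|\mathbb E_X[(\eta(X)-\hat q(X))h(X)]\big|\le\varepsilon,\tag{6}$$
$$\sup_{\boldsymbol w\in\mathcal W}\big|\hat G(\boldsymbol w)-p(1-p)(1-2R(\boldsymbol w))\big|\le\frac{5\varepsilon}2,\tag{7}$$
$$R(\hat{\boldsymbol w})\le\inf_{\boldsymbol w\in\mathcal W}R(\boldsymbol w)+\frac{5\varepsilon}{2p(1-p)}.\tag{8}$$

**Remark:** The label mean estimates $p$, so Eq. 7 estimates the test AUC of every stack. Eq. 6 also covers classification error. The error of $h$ is $\mathbb E_X[h+\eta-2\eta h]$, and replacing $\eta$ by $\hat q$ changes it by at most $3\varepsilon$. With $M=1$, Assumption 1 thus allows the test error of any classifier to be estimated from its own training set, unlabeled points and reruns of the learner.

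**Corollary 1.** *Let the feature space, the distribution and the library all vary with $n$. Suppose that $\kappa$ is bounded, $p$ is bounded away from zero, and $d=o(\sqrt n)$. Put $\delta_n=(d+\log n)/\sqrt n$ and $\varepsilon=\alpha=\delta_n^{1/5}$. Then PAVE uses $O(\sqrt n)$ unlabeled points, and*
$$\frac{R(\hat{\boldsymbol w})}{\inf_{\boldsymbol w\in\mathcal W}R(\boldsymbol w)}\xrightarrow{p}1.$$

**Remark:** For $\mathcal W=[0,C]^M$ the condition is $M=o(\sqrt n)$. Unlike ELAM, we need unlabeled points and bounded mean odds. In exchange, the learners may have any dimension, interpolate the data, or fail to converge.

Allowing the distribution to vary is essential to the content of the result. For one fixed distribution on a Euclidean space, one could take $\hat q$ to be a universally consistent regression estimate. Corollary 1 also applies when $\eta$ cannot be learned. The function $\hat q$ may then be far from $\eta$ and still evaluate the deployed models correctly.

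### 4.3 A Polynomial-Time Variant

A faster rate is available against the best fixed choice in expected risk. Let $M,n\ge2$, and set
$$k=2,\qquad T=\lceil\sqrt n\rceil,\qquad\mu=n^{-1/4}\sqrt{\log(Mn)}.$$
The state is now a probability vector $\boldsymbol v\in\mathbb R^M$, initially uniform. From a block $((x,y),(x',y'))$ we compute a gain vector $\boldsymbol g$, specified below, and update
$$v_m\ \leftarrow\ \Big(1-\frac1n\Big)\frac{v_me^{\mu g_m}}{\sum_lv_le^{\mu g_l}}+\frac1{Mn}.\tag{9}$$
Write $\boldsymbol\Delta=\boldsymbol f(x)-\boldsymbol f(x')$ and $\phi(t)=\log(1+e^{-t})$. The surrogate risk of the deployed stack is
$$R_\phi(\boldsymbol w)=\mathbb E_{X^+,X^-}\,\phi\big(\boldsymbol w^\top\hat{\boldsymbol f}(X^+)-\boldsymbol w^\top\hat{\boldsymbol f}(X^-)\big).$$

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Take $g_m=y(1-y')\,\mathrm{sgn}(\Delta_m)$, and draw $\hat m$ from the final state $\hat{\boldsymbol v}$. For every library,*
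$$\mathbb E R(\hat f_{\hat m})\le\min_m\mathbb E R(\hat f_m)+\frac{2(1+\sqrt\kappa)}{p(1-p)}\,\mu.$$

*(b) Fix $C>0$ and take $\boldsymbol g=-y(1-y')\,\phi'(C\boldsymbol v^\top\boldsymbol\Delta)\,\boldsymbol\Delta$. For every library with scores in $[0,1]$ and every fixed probability vector $\boldsymbol u$,*
$$\mathbb E R_\phi(C\hat{\boldsymbol v})\le\mathbb E R_\phi(C\boldsymbol u)+\frac{4C(1+\sqrt\kappa)}{p(1-p)}\,\mu.$$

**Remark:** Up to a logarithmic factor, these are the usual hold-out guarantees for $\sqrt n$ additional labeled observations. Apart from training and evaluating the base models, the updates take $O(M\sqrt n)$ arithmetic operations.

### 4.4 Sharpness and Necessity

For $0<\nu\le1/4$, let $V_\nu=\nu(1-\nu)\log^2\frac{1-\nu}\nu$, and put $V_0=0$.

**Theorem 4.** *Let $n\ge1$, $M\ge2$ and $\nu\in[0,1/4]$. There are a library and a finite family of distributions with a common marginal for $X$, with $p=1/2$ and $\eta\in\{\nu,1-\nu\}$, such that every procedure returning a score $\tilde f$ satisfies*
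$$\Pr\Big\{R(\tilde f)>\min_mR(\hat f_m)+\frac1{25}\Big\}\ge\frac1{25}\min\Big\{1,\frac{\log M}{1+\sqrt{nV_\nu}}\Big\}$$
*for some member of the family. The procedure may know the library and the family, use unlimited unlabeled data and computation, and return a score that is not a stack.*

**Remark:** At $\nu=0$ the failure probability is bounded away from zero even for $M=2$, so some label noise is needed. For $\nu>0$ we have $\kappa\le1/\nu$, and Theorem 2 gives failure probability $O(\log(Mn)/\sqrt{n\nu})$ for model selection. The dependence on the noise level is therefore correct up to logarithmic factors.

**Corollary 2.** *Fix $s$, let $M\ge2$, and let $\mathcal W$ contain the coordinate vectors. Consider all libraries and all distributions with $p=1/2$ and $1/4\le\eta\le3/4$. Let $\Psi(n,M)$ be the minimax probability that a procedure with unlabeled data returns a score whose risk exceeds $\inf_{\mathcal W}R+1/25$. Then*
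$$\frac1{50}\min\Big\{1,\frac{\log M}{\sqrt n}\Big\}\le\Psi(n,M)\le C_s\min\Big\{1,\frac{\log(Mn)}{\sqrt n}\Big\},$$
*where $C_s$ depends only on $s$. Asymptotic optimality is attainable uniformly over this class if and only if $\log M=o(\sqrt n)$.*

**Remark:** For $M\ge n$ the two bounds agree up to constants.

**Theorem 5.** *For every $n$, there are two learners and a finite family of distributions with $p=1/2$ and $\eta\in\{1/4,3/4\}$ such that the following holds. Every rule that chooses $\hat{\boldsymbol w}\in\mathbb R^2$ from $D$, without unlabeled data, satisfies*
$$\Pr\big\{R(\hat{\boldsymbol w})\ge\min_mR(\hat f_m)+1/8\big\}\ge1/8$$
*for some member of the family.*

**Remark:** This applies to every form of cross-validation followed by refitting, including ELAM.

## 5 Conclusion

Given bounded mean odds, a nonvanishing positive rate and a small unlabeled sample, $o(\sqrt n)$ models trained on all available labels can be evaluated and stacked optimally in the limit, with no assumption on how they were trained. For stacks of bounded sparsity, the library may contain $e^{o(\sqrt n)}$ learners and no more.

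Two quantitative questions remain open. We have not shown that the dependence on $\varepsilon$ in Theorem 2, or the rate $n^{-1/4}$ in Theorem 3, is optimal. We also do not know whether $M=o(\sqrt n)$ is necessary for dense weights. The guarantees are worst-case, and we make no claim that PAVE improves on ordinary cross-validation for stable learners.

## A Appendix

### A.1 Lemmas

**Lemma 1.** *Let Assumption 1 hold, let $D\sim P^n$, and let $(D',B)=\mathrm{Pad}(D)$. Then $B\sim P^k$ is independent of $D'$, and the laws of $D'$ and $D$ are within total variation distance $k\sqrt{\kappa/n}$.*

*Proof.* Let $I$ be the set of replaced positions. Given $I$, the remaining entries and the inserted points, the block $B$ has law $P^k$. This proves the first claim.

An inserted point has density $\rho(x,y)=\mathbb I\{y=0\}/(1-\eta(x))$ with respect to $P$. We have $\mathbb E_P\rho=1$ and $\mathbb E_P\rho^2=1+\kappa$. Thus $D'$ has density $\lambda(z_1,\dots,z_n)=\mathbb E_I\prod_{i\in I}\rho(z_i)$ with respect to $P^n$. If $I'$ is an independent copy of $I$, then
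$$\mathbb E_{P^n}\lambda^2=\mathbb E(1+\kappa)^{|I\cap I'|}=\sum_{j=0}^k\binom kj\kappa^j\Pr\big(\{1,\dots,j\}\subseteq I'\big)\le\Big(1+\frac{\kappa k}n\Big)^k\le e^{z},$$
where $z=\kappa k^2/n$. For $z\le1$, the distance is at most $\frac12\sqrt{e^z-1}\le\sqrt z$. For $z>1$ the claim is trivial. ∎

**Lemma 2** (Vapnik–Chervonenkis inequality). *There is a universal constant $c_0$ with the following property. Let $\zeta_1,\dots,\zeta_k$ be independent copies of $\zeta$, and let $a(\cdot)\in[-1,1]$ and $\boldsymbol F(\cdot)\in\mathbb R^M$ be fixed maps. For $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\sup_{\|\boldsymbol w\|_0\le s,\ t\in\mathbb R}\Big|\frac1k\sum_{i=1}^ka(\zeta_i)\mathbb I\{\boldsymbol w^\top\boldsymbol F(\zeta_i)>t\}-\mathbb E\big[a(\zeta)\mathbb I\{\boldsymbol w^\top\boldsymbol F(\zeta)>t\}\big]\Big|\le c_0\sqrt{\frac{d+\log(1/\beta)}k}.$$

*Proof.* The halfspaces form a union of $\binom Ms\le e^d$ classes, each of VC dimension at most $s+1$. If they shatter $r\ge s+1$ points, Sauer's lemma gives $2^r\le e^d(er/(s+1))^{s+1}$, so $r=O(d)$. Their Rademacher average is therefore $O(\sqrt{d/k})$. By contraction, multiplication by $a$ does not increase it. Symmetrization and the bounded differences inequality finish the proof; see Boucheron et al. (2005, Section 3). ∎

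### A.2 Proof of Theorem 1

For any dataset $S$ of size $n$, let $v_j(S)$ be the random output of the scheme started at $S$ with $J=j$. Define
$$\psi_j(S)=\mathbb E\big[\Phi(v_j(S))-L(v_j(S),\mathcal A(S))\big].$$
The expectation is over positions, unlabeled points and seeds, with $S$ held fixed. The function $\psi_j$ takes values in an interval of length $\Gamma$. For $D\sim P^n$, put
$$a_j=\mathbb E\,\Phi(v_j(D)),\qquad b_j=\mathbb E\,L(v_j(D),\mathcal A(D)),$$
so that $\mathbb E\psi_j(D)=a_j-b_j$.

In a run with $J=j+1$, all updates but the last form a run with $J=j$ started at $D^{(1)}$. That is,
$$v_{j+1}(D)=\mathsf U\big(v_j(D^{(1)}),\ \mathcal A(D^{(1)}),\ B^{(1)}\big).$$
The first two arguments depend only on $D^{(1)}$ and fresh randomness. By Lemma 1, $B^{(1)}$ is independent of them and has law $P^k$. Applying Eq. 4 conditionally, and then the total variation bound of Lemma 1, gives
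$$a_{j+1}\le\mathbb E\psi_j(D^{(1)})+\beta\le\mathbb E\psi_j(D)+\Gamma k\sqrt{\kappa/n}+\beta=a_j-b_j+\Gamma k\sqrt{\kappa/n}+\beta.$$
Sum over $j=0,\dots,T-1$, and use $a_0=\Phi(v_0)$ and $a_T\ge0$:
$$\frac1T\sum_{j=0}^{T-1}b_j\le\frac{\Phi(v_0)}T+\beta+\Gamma k\sqrt{\kappa/n}.$$
Since $J$ is uniform and independent of the other randomness, the left side equals $\mathbb EL(\hat v,\hat{\boldsymbol f})$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Put $\beta=\alpha\varepsilon^2/16$. By Eq. 5, the bound in Lemma 2 is at most $\varepsilon/4$.

For a state $q$, write $c(h)=\mathbb E_X[(\eta-q)h]$. Call $(q,\boldsymbol f)$ *inaccurate* if $|c(h)|>\varepsilon$ for some $h\in\mathcal H(\boldsymbol f)$. Define
$$\Phi(q)=\mathbb E_X(q-\eta)^2,\qquad L(q,\boldsymbol f)=\frac{\varepsilon^2}4\,\mathbb I\{(q,\boldsymbol f)\text{ is inaccurate}\}.$$
By Cauchy–Schwarz, an inaccurate pair has $\Phi(q)>\varepsilon^2$. Hence $0\le\Phi-L\le1$.

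We first verify Eq. 4. Fix $(q,\boldsymbol f)$ and let $B\sim P^k$. Apply Lemma 2 with $a(x,y)=y-q(x)$. With probability at least $1-\beta$, we have $|\hat c(h)-c(h)|\le\varepsilon/4$ for all $h\in\mathcal H(\boldsymbol f)$.

Suppose that this event holds. If the first case of Eq. 2 occurs, then $\sigma c(h^*)>\varepsilon/2$, where $\sigma=\mathrm{sgn}(\hat c(h^*))$. Clipping cannot increase the distance to $\eta$, so
$$\Phi(\mathsf U(q,\boldsymbol f,B))\le\Phi(q)-\varepsilon\sigma c(h^*)+\frac{\varepsilon^2}4\le\Phi(q)-\frac{\varepsilon^2}4.$$
If the second case occurs, the state is unchanged and $|c(h)|\le\varepsilon$ for all $h$, so $L=0$. In both cases the new potential is at most $\Phi-L$.

Outside the event, the new potential is at most $1\le\Phi-L+1$. Thus Eq. 4 holds.

Theorem 1, with $\Gamma=1$ and initial potential at most $1/4$, now gives
$$\Pr\{(\hat q,\hat{\boldsymbol f})\text{ is inaccurate}\}\le\frac4{\varepsilon^2}\Big(\frac1{4T}+\beta+k\sqrt{\frac\kappa n}\Big)\le\frac\alpha2+\frac{4k}{\varepsilon^2}\sqrt{\frac\kappa n}.$$
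This bounds the probability that Eq. 6 fails.

Next, let $f=\boldsymbol w^\top\hat{\boldsymbol f}$ with $\boldsymbol w\in\mathcal W$. For each $t$,
$$\mathrm{sgn}(f-t)=\mathbb I\{f>t\}-\mathbb I\{-f>-t\}$$
is a difference of two members of $\mathcal H(\hat{\boldsymbol f})$. Averaging over $t=f(X')$ shows that Eq. 6 implies
$$\big|\mathbb E_X[(\eta-\hat q)r_f]\big|\le2\varepsilon.\tag{A.1}$$
Condition on $(\hat q,\hat{\boldsymbol f})$. Apply Lemma 2 to the fresh pairs in Eq. 3, with $a(x,x')=\hat q(x)$ and $\boldsymbol F(x,x')=\hat{\boldsymbol f}(x)-\hat{\boldsymbol f}(x')$. Using $\pm\boldsymbol w$ and $t=0$, we find that with probability at least $1-\beta$,
$$\big|\hat G(\boldsymbol w)-\mathbb E_X[\hat q\,r_f]\big|\le\varepsilon/2\quad\text{for all }\boldsymbol w\in\mathcal W.\tag{A.2}$$
Eqs. 1, A.1 and A.2 give Eq. 7. Since $\hat{\boldsymbol w}$ maximizes $\hat G$, Eq. 7 gives $2p(1-p)(R(\hat{\boldsymbol w})-R(\boldsymbol w))\le5\varepsilon$ for every $\boldsymbol w\in\mathcal W$, which is Eq. 8. As $\beta\le\alpha/2$, a union bound proves Theorem 2.

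For Corollary 1, note that $n^{-1/2}\le\delta_n\to0$. Eq. 5 gives $k=O(\sqrt n\,\delta_n^{3/5})$ and $T=O(\delta_n^{-3/5})$. Hence $k\le n$ eventually, $k(T+1)=O(\sqrt n)$, and the failure probability is $O(\delta_n^{1/5})$. Jensen's inequality gives $1-p\ge1/(1+\kappa)$, so the remainder in Eq. 8 is also $O(\delta_n^{1/5})$.

It remains to bound the denominator from below. With respect to the law of $X$, the two class distributions have densities $\eta/p$ and $(1-\eta)/(1-p)$. Both are at least $\eta(1-\eta)$. Under two copies of this common part, the ranking loss averages to one half by symmetry. So every score satisfies
$$R(f)\ge\tfrac12\big(\mathbb E[\eta(1-\eta)]\big)^2\ge\frac{p^4}{2\kappa^2},$$
where the last step uses the Cauchy–Schwarz bound $p^2\le\kappa\,\mathbb E[\eta(1-\eta)]$. The ratio therefore tends to one in probability. ∎

### A.4 Proof of Theorem 3

If $\mu>1$, both claims are trivial, because AUC risks lie in $[0,1]$ and $\phi$ varies by $C$ on $[-C,C]$. Assume $\mu\le1$. Put $\Lambda=\log(Mn)\ge1$, so that $\mu^2=\Lambda/\sqrt n$.

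In both parts $\|\boldsymbol g\|_\infty\le1$. The mean gain $\bar{\boldsymbol g}(\boldsymbol v,\boldsymbol f)=\mathbb E_{B\sim P^2}\boldsymbol g$ satisfies $\|\bar{\boldsymbol g}\|_\infty\le p(1-p)\le1/4$. Fix a probability vector $\boldsymbol u$ and define
$$\Phi(\boldsymbol v)=\sum_mu_m\log\frac{u_m}{v_m},\qquad L(\boldsymbol v,\boldsymbol f)=\mu\,(\boldsymbol u-\boldsymbol v)^\top\bar{\boldsymbol g}(\boldsymbol v,\boldsymbol f).$$
Every state has $v_m\ge1/(Mn)$, so $0\le\Phi\le\Lambda$. Also $|L|\le1/2$, so we may take $\Gamma=2\Lambda$.

Let $\boldsymbol v^+$ be the result of Eq. 9. By Hoeffding's lemma,
$$\Phi(\boldsymbol v^+)-\Phi(\boldsymbol v)\le-\log\Big(1-\frac1n\Big)-\mu\boldsymbol u^\top\boldsymbol g+\log\sum_mv_me^{\mu g_m}\le\frac2n-\mu(\boldsymbol u-\boldsymbol v)^\top\boldsymbol g+\frac{\mu^2}2.$$
Thus Eq. 4 holds with $\beta=2/n+\mu^2/2$. Theorem 1 yields
$$\mathbb E\big[(\boldsymbol u-\hat{\boldsymbol v})^\top\bar{\boldsymbol g}(\hat{\boldsymbol v},\hat{\boldsymbol f})\big]\le\frac1\mu\Big(\frac\Lambda{\sqrt n}+\frac2n+\frac{\mu^2}2+4\Lambda\sqrt{\frac\kappa n}\Big)\le4(1+\sqrt\kappa)\mu.\tag{A.3}$$

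In part (a), Eq. 1 gives $\bar g_m=p(1-p)(1-2R(\hat f_m))$. Take $\boldsymbol u$ to be the coordinate vector of a learner with the smallest expected risk. The left side of Eq. A.3 is then $2p(1-p)$ times the expected regret.

In part (b), $\bar{\boldsymbol g}(\boldsymbol v,\hat{\boldsymbol f})=-C^{-1}p(1-p)\nabla_{\boldsymbol v}R_\phi(C\boldsymbol v)$. Convexity gives
$$R_\phi(C\hat{\boldsymbol v})-R_\phi(C\boldsymbol u)\le\frac C{p(1-p)}(\boldsymbol u-\hat{\boldsymbol v})^\top\bar{\boldsymbol g}(\hat{\boldsymbol v},\hat{\boldsymbol f}),$$
and Eq. A.3 finishes the proof. ∎

### A.5 Proof of Theorem 4 and Corollary 2

**Construction.** Let $X$ be uniform on $\{-1,1\}^{MN}$, where $N$ is chosen below. Under $P_\theta$, the sign $2Y-1$ equals the coordinate $X_\theta$, flipped independently with probability $\nu$. Split the coordinates into $M$ groups of size $N$. Learner $m$ returns a coordinate of group $m$ with the fewest training errors. Draw $\theta$ uniformly.

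Let $\pi(K)$ be the largest probability of identifying $\theta$ from $n$ observations when it is uniform among $K$ known coordinates. Maximum likelihood attains this probability, and it amounts to minimizing training errors. So with probability $\pi(N)$, the learner whose group contains $\theta$ returns $x_\theta$, which has risk $\nu$.

**A good score identifies $\theta$.** For a score $f$, put $\gamma_j=\mathbb E[X_jr_f(X)]$. Eq. 1 and $\mathbb Er_f(X)=0$ give
$$R(f)=\tfrac12-(1-2\nu)\gamma_\theta.$$
If $U$ is the randomized probability integral transform of $f(X)$, then $U$ is uniform and $r_f(X)=\mathbb E[2U-1\mid X]$. By the inequalities of Bessel and Jensen, $\sum_j\gamma_j^2\le\mathbb Er_f^2\le1/3$. So at most one index has $\gamma_j>1/\sqrt6$.

If $\gamma_\theta\le1/\sqrt6$, then
$$R(f)-\nu\ge(1-2\nu)\Big(\frac12-\frac1{\sqrt6}\Big)>\frac1{25}.$$
The $\gamma_j$ can be computed from $f$ without knowing $\theta$, and unlabeled points carry no information about $\theta$. Therefore $\Pr\{R(\tilde f)\le\nu+1/25\}\le\pi(MN)$. Averaged over $\theta$,
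$$\Pr\big\{R(\tilde f)>\min_mR(\hat f_m)+1/25\big\}\ge\pi(N)-\pi(MN).\tag{A.4}$$

**The transition window of $\pi$.** Let $P_0$ make the labels independent fair coins, and let $\ell_j$ be the likelihood ratio of $P_j^n$ to $P_0^n$. It is a product of $n$ factors, each equal to $2(1-\nu)$ or $2\nu$. Under $P_\theta$, the variable $\log\ell_\theta$ has variance $nV_\nu$ and a mean $\bar\ell$ that does not depend on $K$. Also $\mathbb E_\theta\ell_j=1$ for $j\ne\theta$.

Maximum likelihood can fail only if $\ell_\theta\le Ke^3$ or some other $\ell_j$ exceeds $Ke^3$. By Markov's inequality,
$$1-\pi(K)\le\Pr\{\log\ell_\theta\le\log K+3\}+e^{-3}.$$
Conversely, every estimator $\hat\theta$ satisfies
$$\frac1K\sum_{\theta}\mathbb E_0\big[\ell_\theta\,\mathbb I\{\ell_\theta\le Ke^{-3},\ \hat\theta=\theta\}\big]\le e^{-3},$$
and so
$$\pi(K)\le\Pr\{\log\ell_\theta>\log K-3\}+e^{-3}.$$
Put $u=4+5\sqrt{nV_\nu}$. Chebyshev's inequality and $1/25+e^{-3}<0.1$ give
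$$\pi(K)\ge0.9\ \text{ if }\log K\le\bar\ell-u,\qquad\pi(K)\le0.1\ \text{ if }\log K\ge\bar\ell+u.$$

**Choice of $N$.** Since $\pi(1)=1$, there is a largest $j_0\ge0$ with $\pi(M^{j_0})\ge0.9$. It satisfies $(j_0+1)\log M>\bar\ell-u$. With $r=1+\lceil2u/\log M\rceil$, it follows that $\pi(M^{j_0+r})\le0.1$. Hence some $N=M^j$ with $j_0\le j<j_0+r$ has
$$\pi(N)-\pi(MN)\ge\frac{0.8}{2+2u/\log M}\ge\frac15\min\Big\{1,\frac{\log M}u\Big\}\ge\frac1{25}\min\Big\{1,\frac{\log M}{1+\sqrt{nV_\nu}}\Big\}.$$
This $N$ does not depend on the procedure. Some $\theta$ attains at least the average in Eq. A.4, which proves Theorem 4.

For the lower bound in Corollary 2, take $\nu=1/4$. Then $V_\nu<1$, and $\inf_{\mathcal W}R\le\min_mR(\hat f_m)$.

For the upper bound, apply Theorem 2 with $\kappa\le3$, $\varepsilon=1/250$ and $\alpha=1/(2\sqrt n)$. Then $k=O(s\log(Mn))$, and the remainder in Eq. 8 equals $1/25$. If $k>n$, the claimed bound is trivial for a large enough $C_s$.

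Finally, Corollary 1 gives asymptotic optimality when $\log M=o(\sqrt n)$. Otherwise the lower bound stays away from zero along a subsequence, and a regret above $1/25$ forces a risk ratio above $26/25$. ∎

### A.6 Proof of Theorem 5

Let $X=(A,S)$, where $A\in\mathbb F_2^{n+2}$ and $S$ is an independent uniform sign. Let $2Y-1$ equal $S$, flipped independently with probability $1/4$. Under $P_*$, the vector $A$ is uniform on the whole space. Under $P_E$, it is uniform on an $n$-dimensional subspace $E$. The learners are
$$\hat f_1(a,\sigma)=\begin{cases}-\sigma&\text{if }a\in\mathrm{span}(A_1,\dots,A_n),\\ \ \ \sigma&\text{otherwise,}\end{cases}\qquad\hat f_2=-\hat f_1.$$

Let $\mathcal E$ be the event that $A_1,\dots,A_n$ are linearly independent. Under each distribution, its probability is at least $\prod_{j\ge1}(1-2^{-j})>1/4$.

Draw $E$ uniformly. Given $\mathcal E$, the tuple $(A_1,\dots,A_n)$ is uniform among linearly independent tuples, both under $P_*$ and under the mixture of the $P_E$. So $D$ has the same conditional law in both cases, and so does $\hat{\boldsymbol w}$.

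With balanced classes, the AUC risk of a sign-valued score equals its classification error. On $\mathcal E$, the span has probability $1$ under $P_E$ and $1/4$ under $P_*$. Therefore
$$(R(\hat f_1),R(\hat f_2))=(3/4,\,1/4)\ \text{ under }P_E,\qquad(R(\hat f_1),R(\hat f_2))=(3/8,\,5/8)\ \text{ under }P_*.$$
The stack equals $(\hat w_1-\hat w_2)\hat f_1$, and the zero score has risk $1/2$. If $\hat w_1>\hat w_2$, its regret under $P_E$ is $1/2$. If $\hat w_1\le\hat w_2$, its regret under $P_*$ is at least $1/8$.

One of these two events has conditional probability at least $1/2$ given $\mathcal E$. Hence, under $P_*$ or under some $P_E$, the regret is at least $1/8$ with probability at least $1/8$. ∎
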